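# Entangled measurements can train through barren plateaus: one-layer circuits with stabilizer losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential concentration makes the measurement outcomes ordinarily used in variational quantum computing indistinguishable from noise. Aghaei Saem et al. asked whether a different measurement could change this conclusion. We show that one can, in polynomial time and for continuous parameters. We consider one trainable layer of single-qubit gates, an unknown input state, and a loss defined by a known stabilizer group, with the promise that zero loss is attainable. Under a rank condition on the group, joint measurements on $O(n^2)$ copies at a time reach loss $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. The condition holds for almost every stabilizer state with arbitrary single-qubit gates, and for $X$ rotations with $cn$ random global $Z$ strings when $1/2<c<1$. In both models, for uniformly random hidden parameters, every single-copy outcome probability concentrates exponentially, and adaptive single-copy measurements with polynomially many outcomes need exponentially many shots. Some condition appears necessary: with just one global $Z$ string, efficient training would solve the dihedral coset problem.

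## I. Introduction

Anyone who has tried to train a large parameterized quantum circuit from a random starting point has met the barren plateau [1, 2]. Deep circuits, global observables and highly entangled states can each flatten the loss exponentially in the number of qubits $n$ [1, 3, 4]. Optimizers that see only noisy loss values then need exponentially many shots [5–7]. The usual remedies avoid the flat region by changing the circuit, the observable or the initialization [2, 3, 8].

Aghaei Saem, Tafreshi, Holmes and Thanasilp [9] traced the obstruction to the measurement. If a positive operator-valued measure (POVM) has polynomially many outcomes and each outcome probability concentrates, then no post-processing extracts anything from polynomially many shots. They asked whether another POVM could overturn this conclusion. They considered it unlikely, but named entangled POVMs and POVMs with exponentially many outcomes as openings.

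Sample complexity alone does not settle the matter, since quantum hypothesis selection finds good parameters from polynomially many copies if exponential time is allowed [10]. The question that matters for training is this: *when every single-copy outcome probability concentrates, can an efficient measurement still find the optimum of a continuously parameterized model?*

We show that it can. Our setting is one trainable layer of single-qubit gates with a stabilizer loss, applied to an unknown input for which zero loss is attainable. Two natural random models of this kind concentrate for all single-copy POVMs at once (Theorem 1). Nevertheless, every model that satisfies a rank condition can be trained in polynomial time (Theorem 2), and both random models satisfy it (Corollary 1). With only one global term in the loss the condition fails, and training is at least as hard as a lattice problem (Theorem 3).

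The closest earlier results concern discrete hidden structure. Bell sampling learns stabilizer states [11], although expectation-value queries cannot do so efficiently [12]. The extension in Ref. [13] has a cost exponential in the number of non-Clifford gates. Haug [14] learns product states hidden behind an unknown Clifford circuit. There the continuous gates precede the Clifford circuit and become visible to single-copy measurements once it is known. Here they follow it, and knowing it does not remove the concentration. Algorithms for shallow circuits and product states [15, 16] do not apply to the scrambled states we consider. Gil-Fuster et al. [17] give a trainable model with a barren plateau by rewriting a kernel method as a circuit. To our knowledge, no polynomial-time algorithm was known for recovering arbitrary single-qubit gates applied to a typical known stabilizer state.

We borrow three ideas. Pairing quantum samples so that unknown phases cancel underlies Kuperberg's sieve and its non-abelian version [18, 19]. Singlets are the standard resource for working without a reference frame [20]. A measurement that selects which pair is maximally entangled appears in port-based teleportation [21]. What is new is to pair the copies *differently at every qubit position*, and to show by counting dimensions that a usable correlation survives.

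## II. Framework

The ansatz is $U(\theta)=\bigotimes_{a=1}^n U_a(\theta_a)$. We call the positions $a$ *sites*. Each site carries an arbitrary $SU(2)$ gate, a rotation about a fixed Pauli axis, or no gate. Its *generators* are, respectively, $X,Y,Z$, that one Pauli operator, or none.

Let $S$ be a known stabilizer group with $k$ independent generators and code projector $\Pi_S$. Given copies of an unknown state $\rho$, we want to minimize

$$
\mathcal L(\theta)=1-\mathrm{Tr}\big[\Pi_S\,U(\theta)\rho\,U(\theta)^\dagger\big]. \tag{1}
$$

We are promised that $\mathcal L(\theta^*)=0$ for some $\theta^*$. Otherwise $\rho$ is arbitrary. Minimizing Eq. (1) amounts to reaching the ground space of a sum of $k$ commuting Pauli terms.

For lower bounds we use the *planted input*

$$
\rho=U(\theta^*)^\dagger\,\frac{\Pi_S}{\mathrm{Tr}\,\Pi_S}\,U(\theta^*), \tag{2}
$$

where the gates of $U(\theta^*)$ are independent and uniformly (Haar) distributed. We keep three examples in mind.

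**Rotated stabilizer states (Model A).** Every site carries an arbitrary gate, and $S$ stabilizes a uniformly random stabilizer state. The task is to learn a random Clifford circuit's output after an unknown layer of single-qubit gates.

**Many global $Z$ strings (Model B).** Every site carries $e^{-i\theta_aX/2}$, and $S$ is generated by $\lfloor cn\rfloor$ uniformly random $Z$ strings, with $1/2<c<1$ fixed. The numerics of Ref. [9] use this ansatz with one or four global $Z$ strings.

**Commuting circuits (Model C).** We want to learn $\prod_{j=1}^p e^{-i\theta_jZ^{b_j}/2}|+\rangle^{\otimes q}$ for known strings $b_j\in\mathbb F_2^q$. Computing the parities $b_j\cdot x$ into $p$ ancillas turns this state into a layer of $Z$ rotations on a known stabilizer state.

*What counts as a polynomial POVM.* Any experiment that ends in one bit is a two-outcome POVM on all the copies it consumes. A bound on outcomes therefore needs an accompanying bound on copies. We call a procedure *standard* if it measures one copy at a time, using adaptively chosen POVMs with polynomially many outcomes. It may use arbitrary circuits, ancillas and classical computation. This covers loss evaluations, parameter-shift gradients and overlap tests against known states.

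## III. Exponential concentration and its circumvention

In Models A and B, no change of single-copy observable removes the plateau.

**Theorem 1** (Concentration, informal). *In Models A and B, for all but an exponentially small fraction of groups $S$, every single-copy outcome probability of the planted input has variance $2^{-\Omega(n)}$. Standard procedures need $2^{\Omega(n)}$ shots to reach expected loss $1/2$.*

To state when training is possible, ignore phases and view the Pauli operators as the vector space $\mathbb F_2^{2n}$. Let $E_0$ be the span of the generators of the ansatz. A *local subspace* is a subspace $E=\bigoplus_aE_a\subseteq E_0$ with $E_a$ supported on site $a$. The *syndrome* of a Pauli operator is the vector in $\mathbb F_2^k$ recording which generators of $S$ anticommute with it. Write $\operatorname{rank}E$ for the dimension of the space of syndromes of $E$.

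**Definition 1** (Rank condition). *A model satisfies the rank condition if*

$$
\operatorname{rank}E>\tfrac12\dim E\qquad\text{for every local subspace } E\neq 0,E_0 .
$$

Thus the stabilizers must detect more than half of any proper collection of trainable directions.

**Theorem 2** (Efficient training, informal). *If the rank condition holds and zero loss is attainable, then loss $\varepsilon$ can be reached in time $\mathrm{poly}(n,1/\varepsilon)$, for every such input $\rho$. Each measurement acts on $O(n^2)$ copies.*

**Corollary 1** (Training through a barren plateau). *Under the zero-loss promise, Models A and B can be trained in polynomial time for all but an exponentially small fraction of groups $S$. So can Model C with uniformly random strings and $p\le(2-c')q$, for any fixed $c'>0$.*

Theorem 1 and Corollary 1 give an exponential separation between standard procedures and efficient entangled ones. The next result shows that Theorem 2 is unlikely to hold without a hypothesis on $S$.

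**Theorem 3** (One global term, informal). *For $X$ rotations and $S=\{\mathbb 1,Z^{\otimes n}\}$, polynomial-time training on the planted input would give polynomial-time quantum algorithms for the dihedral coset problem modulo powers of two and for the unique shortest vector problem with a polynomial gap.*

Appendices A–D contain the formal statements and proofs.

## IV. Step-by-step training procedure

The algorithm keeps a local subspace $E$ of directions that are still unknown. A site is *open* if $E_a\ne0$. Each stage finds one Pauli axis at one open site, which lowers $\dim E$ by one.

One round of measurement, aimed at site $j$, goes as follows.

1. Apply the current circuit to $t=600n^2$ copies of $\rho$. At each open site, set aside $O(n)$ randomly chosen qubits as *spares*.
2. At each open site, perform a *pairing measurement* on the other qubits. It returns a matching and projects each matched pair onto a subspace on which the unknown rotation acts trivially.
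3. By Gaussian elimination, look for a stabilizer of the $t$ copies that survives all these projections and is sensitive to the unknown rotations only through two spares of site $j$.
4. Measure this stabilizer, varying the measurement axes on those two spares.

Averaging the results gives a matrix $\gamma\,uu^{\mathsf T}$, where $u$ is an unknown axis at site $j$. For some site, $\gamma\ge1/(96n)$. The first axis is found by trying every point of a polynomial-size net. When $E=0$, only a Pauli error remains, and a syndrome measurement removes it.

*Subtlety regarding the factor one half.* The stabilizers of $t$ copies offer $t\operatorname{rank}E$ relevant degrees of freedom. Requiring a stabilizer to commute with every unknown rotation imposes $t\dim E$ constraints, which leaves none. After pairing, it need only act in the same way on both members of each pair. This halves the number of constraints, and the rank condition says that a surplus remains.

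*Subtlety regarding accumulated errors.* Each stage relies on axes estimated earlier. If errors propagated to first order, they could grow exponentially over $2n$ stages. The stabilizer symmetry makes all first-order terms vanish, so one fixed inverse-polynomial precision suffices throughout.

## V. Discussion

Exponential concentration of every single-copy POVM does not imply that training is hard, even for continuous parameters with no prior information. This is consistent with the theorem of Ref. [9], because a round of our algorithm is a many-copy POVM whose outcome probabilities do not concentrate. The algorithm never estimates the exponentially small gradient. It measures a different signal that leads to the same optimum.

Concentration also fails to predict the computational cost. Model B and its one-string version both concentrate exponentially, yet the first is efficiently trainable and the second is lattice-hard.

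The result has clear limits. It treats one trainable layer and a known stabilizer loss. The polynomial running time is large, and we prove no tolerance to constant noise. Theorem 1 does not cover single-copy POVMs with arbitrarily many outcomes. The states of Model C are Hamiltonian phase states [22], but we need their strings $b_j$, so we do not break hardness assumptions in which the strings are secret.

Two questions remain. Where, between one and $n/2$ global terms, does training become hard? And can pairing measurements reach gates buried inside a deep circuit?

## Appendix A: Pairing measurements

There are two kinds of pairing measurement. Each is specified by a two-qubit projector $\Pi$ and a projector $L$ on the qubits left unmatched.

| Unknown directions | $\Pi$ | Range of $L$ |
|---|---|---|
| $X,Y,Z$ | $(\mathbb 1-XX-YY-ZZ)/4$ | symmetric subspace |
| $Z$ | $(\mathbb 1-ZZ)/2$ | span of the all-zero and all-one strings |

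In both cases $(Q\otimes\mathbb 1+\mathbb 1\otimes Q)\Pi=0$ for every unknown direction $Q$. Gate-synthesis errors can be made exponentially small, and we omit them.

**Lemma 1.** *On $m$ qubits there is a $\mathrm{poly}(m)$-time measurement whose outcome is a partial matching $M$, with the following properties.*

*(a) Its Kraus operator is proportional to the projector $K_M=\big(\bigotimes_{e\in M}\Pi_e\big)\otimes L$.*

*(b) For every $e\in M$, its POVM elements satisfy*

$$
F_m(M)\le\frac4m\,\mathbb 1_e\otimes F_{m-2}(M\setminus e).
$$

*(c) If the qubits are independent and each unknown direction has zero expectation on each qubit, then the expected number of unmatched qubits is at most $\sqrt{3m}$.*

*Proof.* Let $J$ be the total spin in the first case, and $|\sum_iZ_i|/2$ in the second. Put $\kappa=m/2-J$. On the sector with a given $\kappa$, the sum $\sum_e\Pi_e$ over all pairs equals the scalar

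$$
A_{m,\kappa}=\tfrac12\kappa(m-\kappa+1)\qquad\text{or}\qquad A_{m,\kappa}=\kappa(m-\kappa),
$$

respectively. In both cases $A_{m,\kappa}\ge\kappa m/4$.

First measure $\kappa$, using the Schur transform [23] or reversible counting. If $\kappa>0$, apply the isometry $A_{m,\kappa}^{-1/2}\sum_e|e\rangle\otimes\Pi_e$ and measure $e$. To implement it, prepare a uniform superposition of pairs and test $\Pi_e$ coherently. The success amplitude is known, is constant on the sector, and is at least $(2m)^{-1/2}$. Oblivious amplitude amplification [24] therefore implements the isometry efficiently.

The selected pair contributes nothing to $J$, so the other $m-2$ qubits lie in the sector $\kappa-1$. Repeat on them until reaching the sector $0$, whose projector is $L$. All orders of extraction give the same Kraus operator, which proves (a). Summing over the $\kappa!$ orders gives

$$
F_m(M)=\frac{\kappa!\,K_M}{A_{m,\kappa}A_{m-2,\kappa-1}\cdots A_{m-2\kappa+2,1}}
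=\frac{\kappa}{A_{m,\kappa}}\,\Pi_e\otimes F_{m-2}(M\setminus e),
$$

which proves (b).

Finally, $2J$ qubits remain unmatched. Under the hypothesis of (c), $\mathbb E[4J(J+1)]=3m$ in the first case and $\mathbb E[4J^2]=m$ in the second. ∎

## Appendix B: Efficient training from the rank condition

**Theorem 2** (formal). *Suppose that the rank condition holds and $\min_\theta\mathcal L(\theta)=0$. There is a quantum algorithm that, given the ansatz, generators of $S$ and copies of $\rho$, outputs $\hat\theta$ with $\mathcal L(\hat\theta)\le\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ time and copies, and measures at most $600n^2$ copies jointly.*

If $\dim E_0\le2$, a grid search suffices, so assume $\dim E_0\ge3$. Applying the rank condition in dimensions one and two gives the following fact.

> **(★)** Every non-identity element of $E_0$ of weight at most two anticommutes with some element of $S$.

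Let $\rho_0=U(\theta^*)\rho\,U(\theta^*)^\dagger$, so that $s\rho_0=\rho_0$ for all $s\in S$. By (★), every generator of the ansatz has zero expectation in $\rho_0$. The current circuit outputs $g\rho_0g^\dagger$, where $g=U(\theta)U(\theta^*)^\dagger$ is a product unitary.

Fix a local subspace $E\ne0,E_0$. Let $G_a$ be the single-qubit group generated by phases, Pauli operators, and rotations about the axes in $E_a$. Write $R(h)$ for the Bloch rotation of a single-qubit gate $h$. Set

$$
t=600n^2,\qquad r=96n,\qquad \gamma_0=\frac1{96n}.
$$

### 1. One round

A single-qubit Pauli operator defines a linear functional on $E_a$, which records the elements that anticommute with it. A *target* is an open site $j$ together with a nonzero functional on $E_j$. There are at most $3n$ targets.

When discussing a given target, we relabel axes by single-qubit Cliffords so that every one-dimensional $E_a$ is $\{\mathbb 1,Z\}$ and the target functional is that of $X$.

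Take $t$ copies of $g\rho_0g^\dagger$, and let $(a,i)$ denote site $a$ of copy $i$. At every open site, independently choose a uniformly random set $T_a$ of spares, with $|T_j|=r+2$ and $|T_a|=r$ for $a\neq j$. Apply the pairing measurement for $E_a$ to the other qubits of that site. Spares count as unmatched.

View $v=(v_1,\dots,v_t)\in S^t$ as the operator $v_1\otimes\cdots\otimes v_t$. Let $\Phi_{a,i}(v)$ be the functional on $E_a$ defined by its factor at $(a,i)$. Let $\mathcal V\subseteq S^t$ be the subspace defined by three conditions:

1. $v_1v_2\cdots v_t=\mathbb 1$.
2. $\Phi_{a,i}(v)=\Phi_{a,i'}(v)$ for every pair $\{i,i'\}$ matched at site $a$.
3. $\Phi_{a,i}(v)=0$ for every unmatched qubit other than the spares of site $j$.

We say that $v\in\mathcal V$ *links* distinct $i,i'\in T_j$ if $\Phi_{j,i}(v)$ and $\Phi_{j,i'}(v)$ equal the target functional and $\Phi_{j,\cdot}(v)$ vanishes on the rest of $T_j$. If $v$ links $i,i'$ and $v'$ links $i',i''$ with $i''\ne i$, then $vv'$ links $i,i''$.

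The round *succeeds* if three spares are pairwise linked. Gaussian elimination decides this. On success, choose two members $i,i'$ of such a triple and an element $v$ linking them, by a rule that depends only on the spares and matchings.

Let $\tau_i^X$ be the factor of $v$ at $(j,i)$, and put $\tau_i^Y=-\mathrm iZ\tau_i^X$ and $\tau_i^Z=Z$. Define $\tau_{i'}$ likewise. Let $O_{\mu\nu}$ be $v$ with its factors at these two qubits replaced by $\tau_i^\mu$ and $\tau_{i'}^\nu$. The indices range as follows.

- If $\dim E_j=2$, then $\mu,\nu\in\{X,Y,Z\}$. Here $\tau^\mu=\sigma^\mu$.
- If $\dim E_j=1$, then $\mu,\nu\in\{X,Y\}$. Here $(\tau^X,\tau^Y)$ is $(X,Y)$ or $(Y,-X)$. For $h\in G_j$ we restrict $R(h)$ to the $XY$ plane, which it preserves.

On success the round outputs the measured value of the Pauli operator $O_{\mu\nu}$. Otherwise it outputs $0$. Let $\Gamma_{\mu\nu}(g)$ be the expected output, defined for every product unitary $g$. Let $\gamma$ be the success probability when $g=\mathbb 1$.

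### 2. Some target succeeds often

**Lemma 2.** *Some target has $\gamma\ge\gamma_0$.*

*Proof.* Take $g=\mathbb 1$. Consider a reference experiment with exactly $r$ spares at every open site, and put $m=t-r$. Define $\mathcal V_0$ by the same three conditions, with condition 3 imposed on all unmatched qubits. Call a matched pair *active* if $\Phi(v)$ is nonzero on it for some $v\in\mathcal V_0$.

*Step 1: there are many active pairs.* The image of $S^t$ under $\Phi=(\Phi_{a,i})_{a,i}$ has dimension $t\operatorname{rank}E$. If the open site $a$ has $w_a$ unmatched qubits, conditions 2 and 3 impose $\frac12(t+w_a)\dim E_a$ linear constraints on this image. Condition 1 lowers its dimension by at most $n$. The rank condition gives $\operatorname{rank}E-\frac12\dim E\ge\frac12$, so

$$
\dim\Phi(\mathcal V_0)\ge\frac t2-\sum_aw_a-n .
$$

By Lemma 1(c), $\mathbb E w_a\le r+\sqrt{3t}\le139n$. Hence $\mathbb E\dim\Phi(\mathcal V_0)\ge160n^2\ge t/4$. A vector in $\Phi(\mathcal V_0)$ is determined by at most two bits per active pair. The expected number of active pairs is therefore at least $t/8$.

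*Step 2: compare matched pairs with spares.* Suppose that $e$ is active at site $j$. Delete $e$ from the matching and declare its two qubits spares. This is a possible outcome of a round aimed at site $j$, and in that outcome $e$ is linked for one of the targets at $j$. By Lemma 1(b), the original outcome has at most $4/m$ times the probability of the new one, given the respective sets of spares.

Let $q_j$ be the probability, in a round aimed at site $j$, that a uniformly random pair from $T_j$ is linked for some target at $j$. Sum the preceding comparison over all outcomes and all $\binom m2$ choices of $e$, and average over the reference spares. Adding a uniform pair to a uniform $r$-set gives a uniform $(r+2)$-set with a uniformly marked pair. Therefore

$$
\mathbb E[\text{number of active pairs at }j]\le\frac4m\binom m2q_j\le2tq_j .
$$

It follows that $\sum_jq_j\ge1/16$. So for some target, a random pair of spares is linked with probability at least $1/(48n)$.

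*Step 3: pass from pairs to triples.* If the round fails, the linked pairs are disjoint. They then form at most a fraction $1/(r+1)$ of all pairs in $T_j$. Hence $\gamma\ge1/(48n)-1/(r+1)\ge\gamma_0$. ∎

### 3. A successful round reveals an axis

**Lemma 3.** *For every target, $\Gamma(\mathbb 1)=\gamma\,e_Xe_X^{\mathsf T}$. Moreover, for every product unitary $g$ and every $h=\bigotimes_ah_a$ with $h_a\in G_a$,*

$$
\Gamma(hg)=R(h_j)\,\Gamma(g)\,R(h_j)^{\mathsf T}. \tag{B1}
$$

*Proof.* Let $K$ be the product of the projectors $K_M$ over the open sites. At site $a$, the projector $\Pi$ is a combination of operators $Q\otimes Q$ with $Q\in E_a$, and $L$ is a combination of tensor products of elements of $E_a$. By conditions 2 and 3, every element of $\mathcal V$ commutes with $K$. When $g=\mathbb 1$, it therefore stabilizes the post-measurement state.

Up to a phase,

$$
O_{\mu\nu}=Q_{(j,i)}\,Q'_{(j,i')}\,v,\qquad Q\propto X\sigma^\mu,\quad Q'\propto X\sigma^\nu, \tag{B2}
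$$

and $Q,Q'\in E_j$. On success, $O_{XX}=v$ has expectation $1$. If $\mu\ne X$, then $Q_{(j,i)}Q'_{(j,i')}$ anticommutes with a stabilizer linking $i$ to the third spare, so $O_{\mu\nu}$ has expectation $0$. The case $\nu\ne X$ is symmetric. This proves the first claim.

For Eq. (B1), it suffices to conjugate $KO_{\mu\nu}K$ by $h_a^{\otimes t}$ for each generator $h_a$ of $G_a$.

A collective rotation about an axis in $E_a$ acts trivially on the range of $\Pi$ and commutes with $L$. It also commutes with every factor of $v$ for which $\Phi=0$. It therefore changes only the two factors $\tau_i^\mu$ and $\tau_{i'}^\nu$, and only when $a=j$. Each of these transforms as a Bloch vector.

A collective Pauli operator $P^{\otimes t}$ at site $a$ commutes with $K$. It commutes with $v$ by condition 1. Write $\chi_P(Q)=\pm1$ for the commutation sign. By Eq. (B2), conjugation leaves $O_{\mu\nu}$ unchanged if $a\ne j$, and multiplies it by $\chi_P(\sigma^\mu)\chi_P(\sigma^\nu)$ if $a=j$. This agrees with $R(P)=\operatorname{diag}(\chi_P(\sigma^\mu))$. ∎

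### 4. Errors enter only at second order

**Lemma 4.** *Suppose that, at every site,*

$$
g_a=h_a\,e^{-\mathrm i\,\xi_a\cdot\sigma},\qquad h_a\in G_a,\qquad|\xi_a|\le\eta, \tag{B3}
$$

*where $\xi_a\cdot\sigma$ is a real combination of generators of the ansatz that lie outside $E_a$. Then, for every target, with $u=R(h_j)e_X$,*

$$
\big\|\Gamma(g)-\gamma\,uu^{\mathsf T}\big\|\le6(tn\eta)^2 .
$$

*Proof.* By Eq. (B1), we may take $h=\mathbb 1$. For $s\in S$ we have $s\rho_0s=\rho_0$. Writing $s_j$ for its factor at site $j$, we get

$$
\Gamma(sgs)=\Gamma(sg)=R(s_j)\Gamma(g)R(s_j)^{\mathsf T}. \tag{B4}
$$

Let $D$ be the derivative of $\Gamma_{\mu\nu}$ at $\xi=0$ along a generator $Q\notin E$. Differentiating Eq. (B4) gives

$$
\chi_s(Q)\,D=\chi_s(\sigma_j^\mu\sigma_j^\nu)\,D\qquad\text{for all }s\in S .
$$

Since $\sigma_j^\mu\sigma_j^\nu\in E$ and $Q\notin E$, their product is a non-identity element of $E_0$ of weight at most two. By (★), the two signs differ for some $s$. Hence $D=0$.

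Each entry of $\Gamma$ has the form $\mathrm{Tr}[Be^{-\mathrm iH}\rho_0^{\otimes t}e^{\mathrm iH}]$, where $\|B\|\le1$ and $H$ is linear in $\xi$ with $\|H\|\le tn\eta$. Its second-order Taylor remainder is at most $2(tn\eta)^2$. The matrix is at most $3\times3$, which gives the bound. ∎

### 5. Proof of Theorem 2

Set

$$
\eta=\min\Big\{\frac{1}{10^{4}n^{3}t^{2}},\ \frac{\sqrt\varepsilon}{2n}\Big\},\qquad\zeta=12(tn\eta)^2\le\frac{\gamma_0\eta}{8}.
$$

We maintain the hypothesis of Lemma 4, with the stronger bound $|\xi_a|\le\eta/2$ at open sites. Initially it holds with $E=E_0$, $h=g$ and $\xi=0$.

*Updating the circuit.* Suppose that, for some target, we have a unit vector $\hat u$ within angle $\eta$ of $\pm u$. If $\dim E_j=1$, we require $\hat u$ to lie in the $XY$ plane. Append to site $j$ a gate $W$ with $R(W)\hat u=e_X$, choosing a $Z$ rotation when $\dim E_j=1$. The circuit stays within the ansatz.

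- If $\dim E_j=2$, then $R(Wg_j)e_X$ is within angle $\eta$ of $\pm e_X$. So $Wg_j=h'e^{-\mathrm i\xi'\cdot\sigma}$, where $h'$ preserves the $X$ axis up to sign, $\xi'\perp e_X$ and $|\xi'|\le\eta/2$. Replace $E_j$ by $\{\mathbb 1,X\}$.
- If $\dim E_j=1$, then $Wh_j$ is a Pauli operator times $e^{-\mathrm i\varphi Z/2}$ with $|\varphi|\le\eta$. Absorbing this rotation into the error gives $|\xi'|\le\eta$. Replace $E_j$ by $0$.

In either case the hypothesis is preserved and $\dim E$ drops by one.

*The first update.* Fix one target and try every $\hat u$ in an $\eta$-net of the sphere or circle. There are $O(\eta^{-2})$ guesses, and at least one is valid. Run the rest of the algorithm for each guess. We analyze a valid one, after which $E\ne E_0$.

*Later updates.* While $E\ne0$, estimate $\Gamma(g)$ for every target to operator-norm error $\zeta/2$, and symmetrize the estimates. By Hoeffding's inequality, polynomially many rounds suffice for total failure probability $\delta/3$. By Lemma 4, each estimate is within $\zeta$ of the corresponding $\gamma uu^{\mathsf T}$.

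Choose the estimate with the largest top eigenvalue $\lambda$, and let $\hat u$ be its top eigenvector. By Lemma 2, $\lambda\ge\gamma_0-\zeta\ge\gamma_0/2$. Projecting the eigenvalue equation orthogonally to $u$ gives

$$
\sin\angle(\hat u,\pm u)\le\zeta/\lambda\le\eta/4 .
$$

The update is therefore valid. After at most $2n$ updates, $E=0$.

*The Pauli correction.* Now $h$ is a Pauli operator. It belongs to $E_0$, because a site with one generator has only undergone rotations about that generator, and a site with none is untouched. The remaining factor of $g$ is within $n\eta$ of the identity in operator norm.

Measuring the generators of $S$ thus returns the syndrome of $h$ with probability at least $1-(n\eta)^2$. Take a majority over $O(\log(1/\delta))$ copies, find $Q\in E_0$ with this syndrome, and append $Q$ to the circuit. Since $Qh$ commutes with $\Pi_S$, the loss is at most $(n\eta)^2\le\varepsilon/4$.

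*Selecting a guess.* Discard any branch in which no such $Q$ exists. Estimate the loss of every remaining candidate to within $\varepsilon/4$, and return the best. Allot failure probability $\delta/3$ to this step and $\delta/3$ to the majority vote. Then, with probability at least $1-\delta$, the output has loss at most $\varepsilon$. ∎

## Appendix C: Further details of the random models

### 1. Concentration

Let $\Delta$ be the minimum weight of a non-identity element of $S$.

**Theorem 1** (formal). *Put $\beta=(2/3)^\Delta$ if every site carries an arbitrary gate. Put $\beta=2^{-\Delta}$ if every site carries an $X$ rotation and $S$ consists of $Z$ strings. For the planted input and every $0\le F\le\mathbb 1$,*

$$
\mathbb E\,\mathrm{Tr}[F\rho]=\mu_F:=2^{-n}\mathrm{Tr}F,\qquad\operatorname{Var}\mathrm{Tr}[F\rho]\le\beta\mu_F .
$$

*A procedure that makes $N$ adaptive single-copy measurements, each with at most $B$ outcomes, has expected final loss at least $1-2^{-k}-\frac N2\sqrt{B\beta}$.*

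*Proof.* Write $f(Q)=2^{-n}\mathrm{Tr}[FQ]$ and $U=U(\theta^*)$. Then

$$
\mathrm{Tr}[F\rho]=\sum_{s\in S}f(U^\dagger sU),\qquad\sum_{Q\text{ Pauli}}f(Q)^2=2^{-n}\mathrm{Tr}F^2\le\mu_F .
$$

A uniform Bloch rotation satisfies $\mathbb ER_{\mu\nu}=0$ and $\mathbb E[R_{\mu\nu}R_{\mu'\nu'}]=\delta_{\mu\mu'}\delta_{\nu\nu'}/3$. For arbitrary gates, the terms with $s\ne\mathbb 1$ therefore have mean zero and are uncorrelated. This gives

$$
\operatorname{Var}\mathrm{Tr}[F\rho]=\sum_{s\ne\mathbb 1}3^{-|s|}\sum_{Q:\ \operatorname{supp}Q=\operatorname{supp}s}f(Q)^2 .
$$

At most $2^w$ elements of $S$ share a support of size $w$, so the variance is at most $(2/3)^\Delta\mu_F$.

For $X$ rotations, each $Z$ becomes a uniform direction in the $YZ$ plane, and different $Z$ strings have different supports. The same calculation gives $2^{-\Delta}\mu_F$.

For the last claim, replace the copies by maximally mixed states one at a time, starting with the first. At each replacement the earlier transcript is independent of $\theta^*$, and hence so is the chosen POVM. The joint distribution of $\theta^*$ and the full transcript changes in total variation by at most

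$$
\tfrac12\sum_F\sqrt{\beta\mu_F}\le\tfrac12\sqrt{B\beta}.
$$

After all replacements the output is independent of $\theta^*$, and its expected loss is $1-2^{-k}$. ∎

### 2. Distance and rank

The following proposition completes the proofs of the informal Theorem 1 and of Corollary 1.

**Proposition 1.** *In Models A and B, with probability $1-2^{-\Omega(n)}$, we have $\Delta=\Omega(n)$ and the rank condition holds. In Model C with uniformly random strings and $p\le(2-c')q$, the rank condition holds with probability $1-2^{-\Omega(q)}$.*

*Proof.* Let $H_2$ denote the binary entropy.

*Model A.* Ignoring signs, $S$ is a uniformly random $n$-dimensional subspace with $S^\perp=S$ under the commutation form. It contains a fixed $l$-dimensional subspace with probability at most

$$
\prod_{i=0}^{l-1}(2^{n-i}+1)^{-1}\le2^{-l(n-(l-1)/2)}. \tag{C1}
$$

Since $H_2(1/6)+\frac16\log_23<0.92$, a union bound with $l=1$ shows that $\Delta>n/6$ except with probability $2^{-0.08n}$.

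Here $\operatorname{rank}E=\dim E-\dim(E\cap S)$, so we need $\dim(E\cap S)<\frac12\dim E$. The space $E^\perp$ is also local, and

$$
\dim(E^\perp\cap S)=n-\dim E+\dim(E\cap S).
$$

The requirement is thus the same for $E$ and $E^\perp$. We may assume that $m=\dim E$ lies between $1$ and $n$.

Put $l=\lceil m/2\rceil$. The space $E$ has at most $4\cdot2^{l(m-l)}$ subspaces of dimension $l$. Also $n-(m-l)-(l-1)/2\ge n/4$. By Eq. (C1), $E$ violates the requirement with probability at most $4\cdot2^{-mn/8}$. There are at most $(3n)^m$ local subspaces of dimension $m$, and

$$
\sum_{m=1}^n4\,(3n\,2^{-n/8})^m=2^{-\Omega(n)}.
$$

*Model B.* Let $k=\lfloor cn\rfloor$. Every nonempty product of the chosen strings is uniformly distributed. Fix $\alpha\in(0,1/2)$ with $H_2(\alpha)<1-c$. A union bound shows that, except with probability $2^{-\Omega(n)}$, the strings are independent and $\Delta>\alpha n$.

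The syndromes of $X_1,\dots,X_n$ are independent uniform vectors in $\mathbb F_2^k$. If $m$ of them have rank at most $l=\lfloor m/2\rfloor$, then some $l$ of them span the rest. This has probability at most $2^m2^{-(k-l)(m-l)}$. Summing over all subsets bounds the failure probability by

$$
\sum_{m=1}^n\big(2n\,2^{-(k-n/2)/2}\big)^m=2^{-\Omega(n)}.
$$

*Model C.* The syndrome of $Z$ on the $j$th ancilla is $b_j$, padded with zeros. The last calculation applies with $(n,k)$ replaced by $(p,q)$, since $q-p/2\ge c'q/2$. ∎

## Appendix D: A counterexample with one global term

In the dihedral coset problem modulo $2^{n+1}$, we must find a secret $y\in\mathbb Z_{2^{n+1}}$. After a Fourier transform and a measurement, each sample consists of a uniform label $b\in\mathbb Z_{2^{n+1}}$ and the qubit [18]

$$
\big(|0\rangle+e^{2\pi\mathrm i\,yb/2^{n+1}}|1\rangle\big)/\sqrt2 .
$$

Regev [25] considered solvers that tolerate each sample being faulty with probability $(\log_2 \text{modulus})^{-f}$. He showed that such a polynomial-time solver gives a polynomial-time quantum algorithm for the $\Theta(d^{1/2+2f})$-unique shortest vector problem in dimension $d$. His reduction uses moduli that are powers of two. Any solver that uses polynomially many samples tolerates these faults for a large enough constant $f$.

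**Theorem 3** (formal). *Let $U(\theta)=\bigotimes_{a=0}^{n-1}e^{-\mathrm i\theta_aX/2}$ and $S=\{\mathbb 1,Z^{\otimes n}\}$. Suppose that a polynomial-time quantum algorithm reaches loss at most $1/20$ on the planted input with probability at least $2/3$. Then the dihedral coset problem modulo $2^{n+1}$ can be solved in quantum polynomial time with probability at least $2/3$.*

*Proof.* Label the $X$ eigenbasis by $z\in\{\pm1\}^n$, so that $Z^{\otimes n}|z\rangle=|{-z}\rangle$. The planted input is the uniform mixture over $z$ of the states

$$
\big(|{-z}\rangle+e^{\mathrm i\theta^*\cdot z}|z\rangle\big)/\sqrt2,
$$

and its loss is $\frac12\big(1-\prod_a\cos(\theta_a-\theta_a^*)\big)$.

The map $z\mapsto\sum_a2^az_a$ is a bijection onto the odd residues modulo $2^{n+1}$. Given a sample with odd label $b$, compute the corresponding $z$ and encode $|0\rangle\mapsto|{-z}\rangle$, $|1\rangle\mapsto|z\rangle$. Forgetting the label leaves one copy of the planted input with

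$$
\theta_a^*=\pi y\,2^{a-n}.
$$

Apply the same uniformly random layer of $X$ rotations to all these copies, which makes the hidden parameters uniform. Run the training algorithm, and subtract the added angles from its output.

If the loss is at most $1/20$, then $|\cos(\hat\theta_a-\theta_a^*)|\ge0.9$ for every $a$. We therefore know each $y2^{a-n}$ modulo $1$ to within less than $1/4$. Taking $a=n-1,n-2,\dots,0$ in turn determines the lowest $n$ bits of $y$, because the two candidates at each step differ by $1/2$. For one further sample with an odd label, the two remaining values of $y$ give orthogonal qubit states. Measuring it determines the last bit. ∎
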